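\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Prob}[1]{\mathbf{P}\left\{#1\right\}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\Ht}{\tilde H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\He}{\operatorname{He}}

\begin{document}
\title{Limit Laws of\\ $U$-Quantile-Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In 1949, N.~V.~Smirnov showed that sample quantiles of independent observations have only four kinds of limit laws. We treat the corresponding problem for $U$-quantile-statistics, the sample quantiles of the values that a kernel takes on the $m$-subsets of a sample. Neither smoothness nor non-degeneracy is assumed. Apart from a two-point law, the limit laws under regularly varying norming are exactly the signed powers of certain first passage times. The level to be passed is a Wiener chaos variable of some order $r\le m$, and the passing process is built from independent Poisson polynomials of degree $\lfloor r/2\rfloor$. For $m=2$ the norming may be arbitrary, the new processes are subordinators, and a normal limit forces non-degeneracy. In high degrees the last statement is false, and the limit laws of $U$-medians are dense among all laws.
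\end{abstract}

\section{Introduction}
$U$-statistics are the basic examples of symmetric functions of a sample. Let $\xi_1,\xi_2,\dots$ be i.i.d.\ in a measurable space $\cS$, and let $h:\cS^m\to\mathbb R$ be symmetric and measurable. The $U$-statistic with kernel $h$ is
\[
U_n(h)=\binom nm^{-1}\sum_J h(\xi_J),
\]
where $J$ runs through the $m$-subsets of $[n]=\{1,\dots,n\}$ and $\xi_J=(\xi_i)_{i\in J}$. For square integrable kernels all limit laws are known. They are normal in the non-degenerate case (Hoeffding \cite{hoe}) and multiple Wiener--It\^o integrals otherwise (Rubin and Vitale \cite{rv}).

Let $F$ be the distribution function of $h(\xi_1,\dots,\xi_m)$ and put $H_n(x)=U_n(\Ind\{h\le x\})$. For $0<p<1$ write
\[
\theta=\inf\{x:F(x)\ge p\},\qquad \Ht_{pn}=\inf\{x:H_n(x)\ge p\}.
\]
Following Mayer \cite{may}, we call $\Ht_{pn}$ a $U$-quantile-statistic. The Hodges--Lehmann estimator and the median interpoint distance are of this form.

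Mayer proves asymptotic normality when $F$ is smooth at $\theta$ and
\[
\zeta=\operatorname{Var}\Prob{h(\xi_1,\dots,\xi_m)\le\theta\mid\xi_1}>0;
\]
see also Serfling \cite{ser}. Bahadur representations are given in \cite{cs,arc}, and dependent data are treated in \cite{wen}. Ferger \cite{fer} dropped the smoothness, within a theory of minimizers of convex $U$-processes, and recovered the four classes of Smirnov \cite{smi}. All these limit laws are driven by the linear term of the Hoeffding decomposition. For the extreme kernel values, see Lao and Mayer \cite{lm}.

Here we remove both assumptions and classify the limit laws. One might expect that it is enough to replace the normal variable in Smirnov's list by a multiple Wiener--It\^o integral. This is not so. For $x>\theta$, the event $\Ht_{pn}\le x$ says that the kernel values in $(\theta,x]$ make up for the deficit $p-H_n(\theta)$. If the degeneracy has rank $r$, the deficit has order $n^{-r/2}$. A group of $j$ observations enters a fraction of order $n^{-j}$ of the kernel values. So if $j\le r/2$, a few such groups can cover the whole deficit, and the law of large numbers behind the usual inversion argument fails. We show that these groups produce a Poisson polynomial independent of the deficit, that nothing else can happen, and that every limit of such polynomials arises from a single kernel.

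Section~\ref{se:main} contains the classification and its consequences, and Section~\ref{se:proof} contains its proof. In Section~\ref{se:ex} we discuss interpoint distances on a sphere, a family of kernels with a transition at $j=r/2$, and a normal limit with $\zeta=0$.

\section{Limit laws}\label{se:main}
If $F(\theta-)<p<F(\theta)$, then $\Prob{\Ht_{pn}=\theta}\to1$ and there is no non-degenerate limit. We exclude this case. Put $A=\{h\le\theta\}$ if $F(\theta)=p$, and $A=\{h<\theta\}$ otherwise. Then $A\subset\cS^m$ is symmetric and has probability $p$. Its \emph{rank} $r\in\{1,\dots,m\}$ is the least $j$ for which
\[
\varphi_j(x_1,\dots,x_j)=p-\Prob{(x_1,\dots,x_j,\xi_{j+1},\dots,\xi_m)\in A}
\]
does not vanish almost everywhere. From now on $\zeta=\E\varphi_1(\xi_1)^2$, so $\zeta>0$ means $r=1$. By \cite{rv},
\[
Y_n=n^{r/2}\bigl(p-U_n(\Ind_A)\bigr)\xrightarrow{d}Y=\binom mr I_r(\varphi_r),
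\]
where $I_r$ is the multiple Wiener--It\^o integral. The law of $Y$ has a density \cite{shi}, and its support is an interval \cite[Section 2.1]{nua}. Since $\E Y=0$, the origin is interior to this interval. Put $p_0=\Prob{Y\le0}\in(0,1)$.

Let $k\ge1$ and $0<\beta\le\infty$. A \emph{Poisson form} of degree $k$ is a process
\[
N(s)=\sum_{|I|=k}w_I\prod_{l\in I}\Pi_l(s),\qquad s>0,
\]
where the $\Pi_l$ are finitely many independent homogeneous Poisson processes of arbitrary rates and $0\le w_I<\infty$. Let $\cN_k(\beta)$ be the class of $[0,\infty]$-valued limits, in finite-dimensional distributions, of Poisson forms with all $w_I\le\beta$. Let $\cN_0(\infty)$ consist of the constants in $[0,\infty]$.

By the L\'evy--Khintchine formula, $\cN_1(\beta)$ consists of $N\equiv\infty$ and the subordinators with jumps at most $\beta$. Killing, that is, a jump to $\infty$, is allowed if $\beta=\infty$.

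Put $k=\lfloor r/2\rfloor$ and $(m)_k=m!/(m-k)!$, and let
\[
(\beta_+,\beta_-)=\begin{cases}\bigl((m)_k(1-p),\ (m)_k\,p\bigr)&\text{if $r$ is even},\\ (\infty,\infty)&\text{if $r$ is odd}.\end{cases}
\]
With a process $N$ we always associate $M(s)=s^{r/2-k}N(s)$.

\begin{theorem}\label{th:main}
\textup{(i)} Suppose that $a_n>0$ and that $(\Ht_{pn}-b_n)/a_n$ converges in distribution to a non-degenerate law $G$. If $r\ge3$, suppose also that $(a_n)$ is regularly varying. Then either $G$ is a two-point law with masses $p_0$ and $1-p_0$, or, after a shift,
\begin{equation}\label{eq:G}
G(t)=\begin{cases}\Prob{Y\le M_+(t^\alpha)},&t>0,\\ \Prob{Y\le -M_-(|t|^\alpha)},&t<0.\end{cases}
\end{equation}
Here $\alpha>0$, and $N_\pm\in\cN_k(\beta_\pm)$ are independent of $Y$. Neither process is identically $0$, and at most one is identically $\infty$. In the case \eqref{eq:G} one may take $b_n=\theta$, and $(a_n)$ is regularly varying with index $-1/\alpha$.

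\textup{(ii)} All these laws occur. For every symmetric set $A$ of probability $p$ and all $\alpha,N_+,N_-$ as in \textup{(i)}, there is a kernel $h$ on $\cS\times[0,1]^2$, with independent uniform labels as the new coordinates, such that $\{h\le0\}=A$ almost surely and $n^{1/\alpha}\Ht_{pn}$ converges to \eqref{eq:G}. The two-point law arises from $h=1-\Ind_A$.
\end{theorem}

Equivalently, \eqref{eq:G} is the law of $\sgn(Y)\,\tau^{1/\alpha}$, where $\tau$ is the first time at which $M_{\sgn Y}$ reaches $|Y|$. For $m\le3$ only constants and subordinators appear. For $m=2$ no assumption on the norming is needed.

\begin{corollary}\label{co:two}
Let $m=2$ and $\zeta=0$. Put $Y=\sum_i\lambda_i(Z_i^2-1)$, where the $Z_i$ are independent standard normal and the $\lambda_i$ are the eigenvalues of the integral operator with kernel $p-\Ind_A$. Under arbitrary norming, every non-degenerate limit law of $\Ht_{pn}$ is a two-point law or a shift of \eqref{eq:G}. Here $M_+$ and $M_-$ are subordinators with jumps at most $2(1-p)$ and $2p$, and one of them may be identically $\infty$. None of these laws is normal.
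\end{corollary}

Thus Mayer's condition $\zeta>0$ is necessary for asymptotic normality when $m=2$. In high degrees the picture is different.

\begin{corollary}\label{co:dense}
For every sufficiently large odd $m$ there is a kernel with $\zeta=0$ for which $n\Ht_{1/2,n}$ converges to the standard normal law. Moreover, the limit laws of $U$-medians of all degrees are weakly dense in the set of all laws on $\mathbb R$.
\end{corollary}

\begin{remark}
For $r=1$, formula \eqref{eq:G} reads $G(\pm t)=\Phi(\pm c_\pm t^{\alpha/2})$ for $t>0$. Together with the two-point law this is the list of \cite{smi,fer}. The theorem in \cite{may} corresponds to $\alpha=2$.
\end{remark}

\begin{remark}
For $r=2$ the subordinator can be read off from the kernel. Let $t>0$, $g=\Ind\{h\le\theta+a_nt\}-\Ind_A$ and $\mu(\xi_1)=\E(g\mid\xi_1)$. If $n\E g$ is bounded, the Hoeffding decomposition gives
\[
nU_n(g)=m\sum_{i\le n}\mu(\xi_i)-(m-1)n\E g+o_P(1).
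\]
Suppose that, for all $t>0$, $n\E g\to ct^\alpha$ and $n\Prob{m\mu(\xi_1)\in\cdot}\to t^\alpha\nu$ vaguely on $(0,\infty)$. Then, by Lemma~\ref{le:ind} below, the first line of \eqref{eq:G} holds with the subordinator of mean $c$ and L\'evy measure $\nu$.
\end{remark}

\begin{remark}\label{re:ae}
For a given kernel, random processes $N_\pm$ are needed only at exceptional levels $p$. If $F$ is continuous, then for almost every $p$, with $r$ and $Y$ depending on $p$,
\begin{equation}\label{eq:ae}
n^{r/2}\bigl(F(\Ht_{pn})-p\bigr)\xrightarrow{d}Y .
\end{equation}
To see this, replace $h$ by $F\circ h$. The set $D_r$ of levels of rank at least $r$ is closed in $(0,1)$, and almost every $p$ of rank $r$ is a density point of $D_r$. For such $p$ and any $t$, choose $p_n\in D_r$ with $n^{r/2}(p_n-p)\to t$. The variance of $H_n(p_n)-H_n(p)$ is $O(n^{-r}|p_n-p|)$. Hence $n^{r/2}(H_n(p_n)-H_n(p))\to t$ in probability, and $\Prob{\Ht_{pn}\le p_n}\to\Prob{Y\le t}$.
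\end{remark}

\begin{remark}
Two points are left open. For $r\ge3$ we do not know whether norming that is not regularly varying yields further laws. For $k\ge2$ we describe $\cN_k(\beta)$ as a closure and do not parametrize it. The case $k=2$ is related to Kallenberg's exchangeable random measures \cite{kal} and to the limits of Bernoulli quadratic forms in \cite{bmm}.
\end{remark}

\section{Proof of Theorem \ref{th:main}}\label{se:proof}
Limits of non-negative variables are taken in $[0,\infty]$. We write $X_n\approx X_n'$ if $\E|X_n\wedge K-X_n'\wedge K|\to0$ for every $K<\infty$. For $x\ne\theta$ put $g_x=|\Ind\{h\le x\}-\Ind_A|$. Then
\begin{equation}\label{eq:start}
\{\Ht_{pn}\le x\}=\bigl\{Y_n\le\sgn(x-\theta)\,n^{r/2}U_n(g_x)\bigr\}.
\end{equation}

\subsection{Thinning}
Suppose that the $j$-subsets of a finite set carry non-negative weights of total $Z$. Let a random subset contain each $j$-subset with probability at least $q$, and let $Z'$ be the total weight inside it. Then
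\begin{equation}\label{eq:thin}
\E(Z'\wedge K)\ge q\,(Z\wedge K).
\end{equation}
Indeed, scale the weights down to total $Z\wedge K$ and take expectations.

\begin{lemma}\label{le:class}
Every sequence in $\cN_k(\beta)$ has a subsequence converging to a member of $\cN_k(\beta)$. The members are continuous in probability. The functions $\Psi(s)=\Prob{Y\le M(s)}$ are non-decreasing and equicontinuous at each $s>0$, and one of the following holds:
\begin{enumerate}
\item[(a)] $N\equiv0$ and $\Psi\equiv p_0$;
\item[(b)] $N\equiv\infty$ and $\Psi\equiv1$;
\item[(c)] $\Psi>p_0$ on $(0,\infty)$, $\Psi(0+)=p_0$ and $\Psi(\infty)=1$.
\end{enumerate}
If $r\le2$, then in case \textup{(c)} $\Psi$ increases strictly as long as it is below $1$. The mirrored statements hold for $\Prob{Y\le-M(s)}$.
\end{lemma}

\begin{proof}
This is clear for $k=0$. Let $k\ge1$. Poisson forms are non-decreasing, and by \eqref{eq:thin} they satisfy
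\[
\E(N(cs)\wedge K)\ge c^k\,\E(N(s)\wedge K),\qquad 0<c<1.
\]
Both properties pass to limits and give continuity in probability, uniformly over the class. This yields equicontinuity, and compactness follows by a diagonal argument over rational times. The inequality also shows that if $N\not\equiv0$, then no $N(s)$ vanishes almost surely, so $\Psi>p_0$.

Next, $N(js)$ stochastically dominates a sum of $j$ independent copies of $N(s)$. Hence $N(s)\to\infty$ in probability as $s\to\infty$ unless $N\equiv0$, and $N(s)\to0$ as $s\to0$ unless $N\equiv\infty$. Strict increase for $r=2$ follows because $N$ has independent increments and the support of $Y$ is an interval.
\end{proof}

\subsection{Lowering the degree}
In this subsection $n'$ is a sample size with $n'/n\to s\in(0,\infty)$. The first lemma is a moment bound of the kind used by Kim and Vu \cite{kv}.

\begin{lemma}\label{le:mom}
Let $e\ge0$ be a symmetric kernel of degree $d$ with mean $\mu$. Suppose that its conditional mean given $i$ arguments is at most $\eta n^i$, for $1\le i\le d$. Then, for each integer $q\ge1$ and all large $n$,
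\[
\E(U_{n'}(e)-\mu)^{2q}\le C(d,q,s)\,\eta^q(\mu+\eta)^q .
\]
\end{lemma}

\begin{proof}
Expand the power as an average over $d$-sets $J_1,\dots,J_{2q}$. A term vanishes if one set is disjoint from all the others. So only terms whose intersection graph has $c\le q$ components remain. Bound $|e-\mu|$ by $e+\mu$. Since $\mu\le\eta n$, the conditional means of $e+\mu$ are at most $2\eta n^i$.

Order each component so that every set but the first meets an earlier one, and integrate in reverse order. A set with $i\ge1$ old indices contributes at most $2\eta n^i$, and such sets form a fraction $O(n^{-i})$ of all $d$-sets. The first set of a component contributes $2\mu$. The total is at most $C\sum_{c\le q}\mu^c\eta^{2q-c}$.
\end{proof}

The next lemma is the main step. It says that at precision $n^{-r/2}$, a $U$-statistic with a $[0,1]$-valued kernel is a $U$-statistic of degree $k$ with a non-negative kernel. Hoeffding projections do not give this, because they lose positivity and because $n^{r/2}\E g$ may be unbounded. We use a truncation from high to low orders, in the spirit of Lata\l a and Zinn \cite{lz}.

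\begin{lemma}\label{le:red}
Let $g=g_n:\cS^m\to[0,1]$ be symmetric and put $\delta=1/(2k+2)$. There are symmetric functions $f_j$ on $\cS^j$, $0\le j\le k$, depending only on $g$ and $n$, such that
\[
0\le f_j\le\binom mj\E(g\mid x_1,\dots,x_j)
\]
and such that $V=\sum_{j\le k}U_{n'}(f_j)$ satisfies
\[
\Prob{|U_{n'}(g)-V|\le n^{-\delta/4}\bigl(V+n^{-r/2}\bigr)}\to1 .
\]
\end{lemma}

\begin{proof}
Call $n^{r/2-j}\E(f\mid x_1,\dots,x_j)$ the \emph{$f$-load} of $(x_1,\dots,x_j)$. We construct kernels $g=g^{(k)}\ge\dots\ge g^{(0)}$ such that
\begin{equation}\label{eq:load}
\text{every tuple of more than $j$ points has $g^{(j)}$-load at most } n^{-(j+1)\delta}.
\end{equation}
For $j=k$ this holds because $r/2-k-1\le-1/2$. Given $g^{(j)}$ with $j\ge1$, call a $j$-tuple \emph{heavy} if its $g^{(j)}$-load exceeds $n^{-j\delta}$. Let $d_j$ be the number of heavy $j$-subtuples of an $m$-tuple, and put $g^{(j-1)}=g^{(j)}\Ind\{d_j=0\}$. Heavy tuples have $g^{(j-1)}$-load zero, so \eqref{eq:load} holds for $j-1$.

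Put $e_0=g^{(0)}$. For $j\ge1$, $x\in\cS^j$ and $y\in\cS^{m-j}$, put $e_j(x;y)=g^{(j)}(x,y)/d_j(x,y)$ if $x$ is heavy, and $e_j(x;y)=0$ otherwise. The sum of $e_j$ over the $j$-subtuples of an $m$-tuple is $g^{(j)}-g^{(j-1)}$. Therefore
\begin{equation}\label{eq:dec}
U_{n'}(g)=\sum_{j=0}^k\binom mj\binom{n'}j^{-1}\sum_{|I|=j}U^I,
\end{equation}
where $U^I$ is the $U$-statistic with kernel $e_j(\xi_I;\cdot)$ of the observations outside $I$. Let $\mu_j(x)$ be the mean of $e_j(x;\cdot)$, and put $f_j=\binom mj\mu_j$.

By \eqref{eq:load}, Lemma~\ref{le:mom} applies to $U^I$, given $\xi_I$, with $\eta=n^{j-r/2-(j+1)\delta}$. Put $\bar\mu=\mu_j(\xi_I)$ for $j\ge1$ and $\bar\mu=\mu_0+n^{-r/2}$ for $j=0$. If $j\ge1$ and $\xi_I$ is not heavy, then $U^I=\bar\mu=0$. In all other cases $\bar\mu\ge2^{-m}n^\delta\eta$. Markov's inequality gives
\[
\Prob{|U^I-\mu_j(\xi_I)|>n^{-\delta/4}\bar\mu}\le Cn^{-q\delta/2}.
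\]
Choose $q$ with $q\delta/2>k$, take a union bound over $I$, and insert the result in \eqref{eq:dec}.
\end{proof}

\begin{lemma}\label{le:ind}
Let $g_n\ge0$ be symmetric kernels of degree $m$. If $\Lambda_n=n^{r/2}U_n(g_n)$ converges in law along a subsequence, then $(Y_n,\Lambda_n)$ converges along it to a pair of independent variables.
\end{lemma}

\begin{proof}
We have $Y_n-\binom mr n^{r/2}U_n(\varphi_r)\to0$ in $L^2$. Replace $\varphi_r$ by its conditional expectation with respect to the $r$th power of a finite partition of $\cS$. This kernel is again completely degenerate, and for a suitable partition the $L^2$ error is arbitrarily small, uniformly in $n$. So it suffices to show that $\Lambda_n$ is asymptotically independent of the cell counts of a fixed finite partition.

Draw two independent vectors of cell counts, and for each cell an infinite i.i.d.\ list from the conditional law on that cell. Reading off initial segments of the lists gives two unordered samples of size $n$, with values $\Lambda_n$ and $\Lambda_n'$. The second sample is independent of the counts of the first. Given the counts and either sample, the common part of the two samples is a uniformly random subset in each cell, of relative size $1-O_P(n^{-1/2})$. Applying \eqref{eq:thin} to both samples yields $\Lambda_n\approx\Lambda_n'$.
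\end{proof}

\begin{proposition}\label{pr:key}
Let $x_n>\theta$ be arbitrary. Every sequence of sample sizes $n\to\infty$ has a subsequence, with some $N\in\cN_k(\beta_+)$, along which
\[
\Prob{\Ht_{pn'}\le x_n}\to\Prob{Y\le M(s)}\qquad\text{whenever } n'/n\to s\in(0,\infty).
\]
For $x_n<\theta$ the same holds with $N\in\cN_k(\beta_-)$ and the limit $\Prob{Y\le-M(s)}$.
\end{proposition}

\begin{proof}
Let $x_n>\theta$; the other case is identical. By \eqref{eq:start} and Lemma~\ref{le:ind}, and since $Y$ has no atoms, it suffices to show that $n'^{\,r/2}U_{n'}(g_{x_n})\to M(s)$ in law. By Lemma~\ref{le:red} we may replace $U_{n'}(g_{x_n})$ by $V$. For $k=0$, choose a subsequence along which $n^{1/2}f_0$ converges in $[0,\infty]$.

Let $k\ge1$. Then
\begin{equation}\label{eq:w}
n'^{\,r/2}V=(1+o(1))\,s^{r/2-k}\sum_{I\subset[n'],\,|I|=k}w(\xi_I),
\end{equation}
where
\[
w(x_1,\dots,x_k)=k!\,n^{r/2-k}\sum_{j\le k}\binom kj^{-1}\sum_{I\subset[k],\,|I|=j}f_j(x_I).
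\]
If $r=2k$, we must arrange that $w\le\beta_+$. Since $g_{x_n}\le1-\Ind_A$ and $k<r$, we have $k!f_k\le\beta_+$ almost everywhere. For $j<k$, replace $f_j$ by $f_j\wedge n^{-1/2}$. If this changes $V$, then both values of $n^kV$ are at least $cn^{1/2}$, so limits in $[0,\infty]$ are unaffected. Now $w\le\beta_++O(n^{-1/2})$, and a factor $1-o(1)$ removes the excess.

By \eqref{eq:thin} and exchangeability, we may replace $n'$ in the sum in \eqref{eq:w} by $\Pi(ns)$, where $\Pi$ is an independent standard Poisson process. Attach uniform labels to the observations, so that the sample space has no atoms. Approximate $w$ in $L^1$, to within $n^{-k-1}$, by a symmetric step function with values in $[0,\beta_+]$ which vanishes when two arguments lie in the same cell. The sum then becomes a Poisson form in $s$, with an error tending to zero in $L^1$. Lemma~\ref{le:class} provides the subsequence.
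\end{proof}

\subsection{Proof of part (i)}
Put $c_n=(\theta-b_n)/a_n$, and let $[t_-,t_+]$ be the set of all $t$ with $G(t-)\le p_0\le G(t)$. Since
\[
\Prob{\Ht_{pn}<\theta}\le\Prob{Y_n\le0}\le\Prob{\Ht_{pn}\le\theta},
\]
the sequence $(c_n)$ is bounded and its limit points lie in $[t_-,t_+]$.

Consider sample sizes along which $n'/n\to s$, $c_n\to c$, $c_{n'}\to c'$ and $a_n/a_{n'}\to\rho\in[0,\infty]$. Let $t\ne c$ be a continuity point of $G$. Proposition~\ref{pr:key} with $x_n=b_n+a_nt$ gives, along a subsequence, a limit function $\Psi_t$ with
\begin{equation}\label{eq:fe}
\Psi_t(1)=G(t),\qquad G(\ell(t)-)\le\Psi_t(s)\le G(\ell(t)),
\end{equation}
where $\ell(t)=c'+\rho(t-c)$. For a given $t$, we may select $\Psi_t$ first and $s$ afterwards.

\emph{The case $t_-<t_+$.} For $t\in(t_-,t_+)\setminus\{c\}$ we have $\Psi_t(1)=p_0$. Hence $\Psi_t\equiv p_0$ by Lemma~\ref{le:class}, and $\ell(t)\in[t_-,t_+]$. So $\ell$ maps $[t_-,t_+]$ into itself, which implies $\ell(t)\le t$ for $t>t_+$. For a continuity point $t>t_+$ we obtain $\Psi_t(s)\le G(t)$ for all $s$. But $\Psi_t(1)>p_0$, so $\Psi_t(\infty)=1$ and $G(t)=1$. In the same way $G(t)=0$ for $t<t_-$. Thus $G$ is the two-point law.

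\emph{The case $t_-=t_+$.} Now $(c_n)$ converges, and after a shift we may take $b_n=\theta$. Then $\ell(t)=\rho t$, $G>p_0$ on $(0,\infty)$, and $G<p_0$ on $(-\infty,0)$. As $G$ is non-degenerate, it has a continuity point $t_0\ne0$ with $0<G(t_0)<1$. We assume $t_0>0$; the other case is symmetric.

Suppose that $(a_n)$ is regularly varying, so that $\rho=s^\gamma$. Since $\Psi_{t_0}(\infty)=1>G(t_0)$, we have $\gamma>0$. For each continuity point $t\neq0$, \eqref{eq:fe} gives $G(ts^\gamma)=\Psi_t(s)$ for all but countably many $s$, and hence for all $s$ because $\Psi_t$ is continuous. Use this for one positive and one negative $t$, and put $\alpha=1/\gamma$. The processes $M$ form a class invariant under linear changes of time, so \eqref{eq:G} follows. The restrictions on $N_\pm$ hold because $G$ is a non-degenerate probability law.

\emph{Regular variation for $r\le2$.} It remains to prove that $\rho=s^\gamma$ holds automatically in the case $t_-=t_+$. Let $s>1$. By equicontinuity there is $s_0>1$ such that $\Psi(s_0)<1$ whenever $\Psi(1)=G(t_0)$. So \eqref{eq:fe} gives $\rho<\infty$ for $s\le s_0$. Inserting intermediate sample sizes gives $\rho<\infty$ for every $s$. Strict increase gives $\Psi_{t_0}(s)>G(t_0)$, hence $\rho>1$.

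Let $t\downarrow0$ in such a way that $t$ and $\rho t$ are continuity points. Every limit point $\Psi$ of the $\Psi_t$ satisfies $\Psi(s)=\Psi(1)=G(0)<1$, so it is of type (a). Hence the processes $M_t$ belonging to $\Psi_t$ tend to $0$. With $\kappa(y)=\Prob{0<Y\le y}$ and $\Delta=G-p_0$, we claim that
\begin{equation}\label{eq:ratio}
\frac{\Delta(\rho t)}{\Delta(t)}=\frac{\E\kappa(M_t(s))}{\E\kappa(M_t(1))}\to s^{r/2}.
\end{equation}
For $r=1$ this is clear, as $Y$ is normal and $M_t$ is a multiple of $\sqrt s$.

For $r=2$, write $Y=\sum\lambda_i(Z_i^2-1)$. Conditioning on all terms but one shows that the density is bounded below near $0$. If at least three $\lambda_i$ are non-zero, the characteristic function is integrable and the density is continuous. With one or two terms the density is explicit. It is continuous at $0$ unless $Y$ is a multiple of $Z_1^2-Z_2^2$, in which case it has a logarithmic singularity. So $\kappa$ is always regularly varying at $0$ with index $1$.

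Consequently $\kappa(x+y)/(\kappa(x)+\kappa(y))\to1$ uniformly as $x\wedge y\to0$. If $X,X'\ge0$ are independent and tend to $0$ in probability, then $\Prob{X\wedge X'>\varepsilon}=o(\E\kappa(X))$ for each $\varepsilon>0$. Therefore $\E\kappa(X+X')\sim\E\kappa(X)+\E\kappa(X')$. Applied to the increments of the subordinator $M_t$, this gives \eqref{eq:ratio} for rational $s$, and by monotonicity for all $s$.

Iterating \eqref{eq:ratio} along a sequence $t\rho^{-j}$ of continuity points, and using the monotonicity of $\Delta$, we find
\begin{equation}\label{eq:index}
\lim_{t\downarrow0}\frac{\log\Delta(t)}{\log t}=\frac r2\,\frac{\log s}{\log\rho}.
\end{equation}
The left side depends neither on $s$ nor on the subsequence. Hence $a_n/a_{\lfloor ns\rfloor}\to s^\gamma$ for a fixed $\gamma>0$. This proves (i).

\begin{proof}[Proof of Corollary \ref{co:two}]
Only the last sentence needs proof. If $G$ were normal, \eqref{eq:index} would give $\alpha=1$. Suppose that some $\lambda_i>0$; otherwise use the left tail. Then $\Prob{Y>y}\ge ce^{-Cy}$ for $y\ge0$. As $N_+\not\equiv\infty$, we obtain $1-G(t)\ge c\,\E e^{-CN_+(t)}=ce^{-C't}$ with $C'<\infty$. This contradicts normality.
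\end{proof}

\subsection{Proof of part (ii)}
A member of $\cN_k(\beta)$ is given by a sequence of unrelated Poisson forms, whereas the sublevel sets of a kernel are nested. The next lemma removes this obstacle. It uses one realization of a limit object as a deterministic model, an idea known from empirical graphons \cite{vr}. Let $u_1,u_2,\dots$ be independent and uniform on $[0,1]$.

\begin{lemma}\label{le:real}
Let $k\ge1$ and $N\in\cN_k(\beta)$. There are symmetric functions $w_x:[0,1]^k\to[0,\beta]$, $0<x\le e^{-1}$, which are non-decreasing in $x$ and tend to $0$ almost everywhere as $x\downarrow0$, such that for every $s>0$
\[
\sum_{I\subset[n],\,|I|=k}w_{s/n}(u_I)\xrightarrow{d}N(s).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a limit array.} Let Poisson forms $N^{(i)}$ converge to $N$. Each $N^{(i)}$ assigns a weight in $[0,\beta]$ to every $k$-set of its Poisson points. The total weight inside a time set of length $\sigma$ is distributed as $N^{(i)}(\sigma)$.

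Cut the time axis into consecutive cells of lengths $\delta_l=l^{-1/3}$, $l\ge1$. For a $k$-set $I\subset\mathbb N$, add up the weights of the $k$-sets having one point in each cell of $I$, and let $W_I^{(i)}$ be the minimum of this sum and $\beta$. Along a subsequence these arrays converge in law to a $[0,\beta]$-valued array $(W_I)$. For finite $B\subset\mathbb N$ put $W(B)=\sum_{I\subset B}W_I$. Disjoint sets $B$ give independent variables. We claim that
\begin{equation}\label{eq:WB}
W(B)\xrightarrow{d}N(s)\quad\text{if}\quad\sigma=\sum_{l\in B}\delta_l\to s\quad\text{and}\quad\varepsilon=\max_{l\in B}\delta_l/\sigma\to0 .
\end{equation}

Let $Z\ge W^{(i)}(B)$ be the total weight of $N^{(i)}$ inside the cells of $B$. Given the number of points of each Poisson process in these cells, the points fall into the individual cells independently, with probabilities at most $\varepsilon$. Scale the weights down to total $Z\wedge K$. A given $k$-set has two points in one cell with probability at most $k^2\varepsilon$. Two different $k$-sets occupy the same cells with probability at most $k\varepsilon$. Moreover,
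\[
\Bigl(\sum_a w_a-\beta\Bigr)_+\le\beta^{-1}\sum_{a\ne b}w_aw_b\qquad\text{for } w_a\in[0,\beta].
\]
Hence $\E(Z\wedge K-W^{(i)}(B)\wedge K)\le\varepsilon(k^2K+kK^2/\beta)$, uniformly in $i$. This proves \eqref{eq:WB}.

\emph{Step 2: a good realization.} Put $R_j=\sum_{l\le j^4}\delta_l\sim\frac32j^{8/3}$. Let $B_j(s)$ be independent of $W$ and contain each $l\le j^4$ independently with probability $1-e^{-s/R_j}$. As $j\to\infty$, the mean of $\sum_{l\in B_j(s)}\delta_l$ tends to $s$ and the mean of $\sum_{l\in B_j(s)}\delta_l^2$ tends to $0$. So the conditions in \eqref{eq:WB} hold in probability, and $W(B_j(s))\to N(s)$ in law.

Two independent copies of $B_j(s)$ intersect with probability at most $j^4s^2/R_j^2=O(j^{-4/3})$. For continuous $\psi$ on $[0,\infty]$, the variance of $\E(\psi(W(B_j(s)))\mid W)$ is therefore $O(j^{-4/3})$, which is summable. Taking countably many $\psi$, we can fix a realization of $W$ for which $W(B_j(s))\to N(s)$ in law for all rational $s$.

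\emph{Step 3: nesting.} Put $x_j=e^{-j^2}$. Choose disjoint intervals $T_l\subset[0,1]$, of length $x_j/R_j$ when $(j-1)^4<l\le j^4$. This is possible since $\sum j^4x_j<1$. For $x_{j+1}<x\le x_j$, let $T_l(x)$ be the initial segment of $T_l$ of length $x/R_j$ if $l\le j^4$, and let $T_l(x)=T_l$ if $l>j^4$. These sets increase with $x$, and their lengths tend to $0$ as $x\downarrow0$. Put $w_x=W_I$ if the $k$ arguments lie in the $k$ different sets $T_l(x)$, $l\in I$, and $w_x=0$ otherwise.

Let $x=s/n\in(x_{j+1},x_j]$. The expected number of points $u_i$, $i\le n$, in intervals with $l>(j+1)^4$ is at most $sx_{j+1}^{-1}\sum_{i\ge j+2}i^4x_i\to0$. The other sets $T_l(x)$ have length at most $x/R_j$. So one of them is hit twice with probability at most $(j+1)^4s^2/R_j^2\to0$. Outside these events the sum in the lemma equals $W(B)$, where $B$ is the set of indices that are hit.

Take rationals $s'<s<s''$. Compare the sample with Poisson samples of slightly smaller and larger mean size, and use $R_{j+1}/R_j\to1$. This gives a coupling in which $B_j(s')\subset B\subset B_{j+1}(s'')$ with probability tending to $1$. Since $N$ is continuous in probability, the lemma follows.
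\end{proof}

We now construct the kernel. The observations are $(\xi_i,u_i,v_i)$, with independent uniform labels $u_i$ and $v_i$. Take $w_x$ from Lemma~\ref{le:real} for $N_+$. If $k=0$, put $w_x=N_+\wedge x^{-1/4}$ instead. For $|I|=k$ and $|J|=m$ define
\[
q_I(x)=\frac{x^{r/2-k}w_x(u_I)}{(m)_k(1-p)},\qquad Q_J(x)=\sum_{I\subset J}q_I(x),\qquad V_J=\sum_{i\in J}v_i\bmod 1 .
\]
The function $Q_J$ is non-decreasing, and $Q_J(0+)=0$ almost surely. For $\xi_J\notin A$ let
\[
h=\bigl(\inf\{x:V_J<Q_J(x)\}\bigr)^{1/\alpha},\qquad\inf\emptyset=1 .
\]
For $\xi_J\in A$ define $-h$ in the same way, with $N_-$ and $p$ in place of $N_+$ and $1-p$. Then $\{h\le0\}=A$ almost surely.

Let $x=s/n$ and
\[
\Lambda=n^{r/2}\binom nm^{-1}\sum_J\Ind\{\xi_J\notin A,\ V_J<Q_J(x)\}.
\]
Condition on the labels $u_i$. For $J\ne J'$ the variables $V_J$ and $V_{J'}$ are independent. Since $A$ has rank $r$, two summands are therefore uncorrelated unless $|J\cap J'|\ge r$. Thus
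\begin{equation}\label{eq:var}
\operatorname{Var}(\Lambda\mid u)\le Cn^{-r/2}\,\E(\Lambda\mid u),
\end{equation}
and
\[
\Lambda\approx\E(\Lambda\mid u)=(1-p)\,n^{r/2}\binom nm^{-1}\sum_J\bigl(Q_J(x)\wedge1\bigr).
\]

Without the truncation at $1$, the right side equals $(1+o(1))s^{r/2-k}\sum_Iw_x(u_I)$. To bound it from below, scale the weights $w_x(u_I)$ down to total $K\wedge\sum_Iw_x(u_I)$. Then $q_I\le1$ for large $n$: for even $r$ because $w_x\le\beta_+$, and for odd $r$ because of the factor $x^{1/2}$. Hence
\[
Q_J\wedge1\ge Q_J-\sum_{I\ne I'\subset J}q_Iq_{I'}.
\]
Since $|I\cup I'|\ge k+1$, the subtracted terms contribute $O(n^{r/2-k-1})=o(1)$ in total. As $K$ is arbitrary, $\Lambda\to M_+(s)$ in law.

The event $V_J<Q_J(x)$ lies between $\{h^\alpha<x\}$ and $\{h^\alpha\le x\}$, and $M_+$ is continuous in probability. So \eqref{eq:start} and Lemma~\ref{le:ind} give
\[
\Prob{n^{1/\alpha}\Ht_{pn}\le t}\to\Prob{Y\le M_+(t^\alpha)},\qquad t>0.
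\]
The case $t<0$ is identical. This completes the proof of Theorem~\ref{th:main}.\qed

\section{Examples}\label{se:ex}
\subsection{Median interpoint distance on a sphere}
Let the $\xi_i$ be uniform on a sphere and let $h$ be the geodesic distance. By rotation invariance every level $p$ has rank $2$. Thus $D_2=(0,1)$ in Remark~\ref{re:ae}, and \eqref{eq:ae} holds for every $p$.

On the unit circle $F(x)=x/\pi$, and the kernel $\Ind\{h\le\pi/2\}-1/2$ has the double eigenvalues $\sin(j\pi/2)/(j\pi)$, $j\ge1$. Hence
\[
n\Bigl(\Ht_{1/2,n}-\frac\pi2\Bigr)\xrightarrow{d}\sum_{l\ge0}\frac{(-1)^l}{2l+1}\,(2-X_l),
\]
where the $X_l$ are independent $\chi^2_2$ variables.

\subsection{Signed order statistics}
Let the $\xi_i$ be uniform on $[-1,1]$, let $p=1/2$, and put
\[
h(x_1,\dots,x_m)=\sgn(x_1\cdots x_m)\,|x|_{(j)},
\]
where $|x|_{(j)}$ is the $j$th smallest modulus. Then $r=m$ and $Y=\He_m(Z)/2$, with $\He_m$ the monic Hermite polynomial and $Z$ standard normal.

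Let $x=x_n\to0$, and let $K$ be the number of $i\le n$ with $|\xi_i|\le|x|$. Conditionally on the moduli, the bound \eqref{eq:var} holds again, and counting subsets gives
\[
n^{m/2}U_n(g_x)\approx\tfrac12(m)_j\,n^{m/2-j}\binom Kj .
\]
There are three regimes.
\begin{itemize}
\item If $j>m/2$, then $n^{m/(2j)}\Ht_{pn}\xrightarrow{d}\sgn(Y)\bigl(2|Y|/\binom mj\bigr)^{1/j}$.
\item If $j=m/2$, then $n\Ht_{pn}$ converges to \eqref{eq:G} with $\alpha=1$ and $M_\pm(s)=\frac12(m)_j\binom{\Pi(s)}j$, where $\Pi$ is a standard Poisson process. The bounds $\beta_\pm$ are attained.
\item If $j<m/2$, then $n\Ht_{pn}\xrightarrow{d}\sgn(Y)\,\Gamma_j$, where $\Gamma_j$ is an independent gamma variable of shape $j$.
\end{itemize}

For $j=1$, $F$ has a positive continuous density near the median. So for $m\ge2$ the only assumption of \cite{may} that fails is $\zeta>0$. Nevertheless the limit is not a multiple of $Y$. For $m=3$ it is the Laplace law, and the rate is $n^{-1}$ rather than $n^{-3/2}$.

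\subsection{A normal limit with $\zeta=0$}
We prove Corollary~\ref{co:dense}. Let $\mathcal Q_k$ be the set of survival functions of those times $\tau$ for which the process jumping from $0$ to $\infty$ at $\tau$ belongs to $\cN_k(\infty)$. This set is closed under products and pointwise limits, and $e^{-as}\in\mathcal Q_1$.

If $Q\in\mathcal Q_k$ and $b>0$, then $\exp(-bs(1-Q(s)))\in\mathcal Q_{k+1}$. Indeed, take independent jump processes $N_i$ with survival function $Q$ and independent Poisson processes $\Pi_i$ of rate $b/L$. With $0\cdot\infty=0$, the sum $\sum_{i\le L}\Pi_iN_i$ vanishes at time $s$ with probability
\[
\bigl(1-(1-e^{-bs/L})(1-Q(s))\bigr)^L,
\]
and we let $L\to\infty$.

Taking $Q(s)=\exp(-\varepsilon s^{j-1})$, $b=a/\varepsilon$ and $\varepsilon\to0$ shows by induction that $\exp(-as^j)\in\mathcal Q_j$. Every Bernstein function $B$ is a pointwise limit of finite sums $\sum_ib_i(1-e^{-a_iy})$ with $a_i,b_i>0$. Hence
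\[
\exp\bigl(-sB(s^j)\bigr)\in\mathcal Q_{j+1}.
\]
Now let $m=2j+3$ and $A=\{x_1\cdots x_m<0\}$, with observations uniform on $[-1,1]$. Then $r=m$, $k=j+1$ and $p=p_0=1/2$. By Theorem~\ref{th:main}(ii), for all $\alpha>0$ and all non-zero Bernstein functions $B_\pm$ there is a $U$-median whose limit $T$ satisfies
\begin{equation}\label{eq:bern}
\Prob{\pm T>t}=\tfrac12\exp\bigl(-t^\alpha B_\pm(t^{\alpha j})\bigr),\qquad t>0 .
\end{equation}

To obtain the normal law, put $u(s)=-s^{-1}\log(2-2\Phi(s))$. This is the average of the normal hazard rate over $[0,s]$. So $u$ is analytic near $[0,\infty)$, and $u>0$ and $u'>0$ there. Uniformly as $|s|\to\infty$ in $|\arg s|\le\pi/4$, we have $1-\Phi(s)\sim\Phi'(s)/s$. Hence $u(s)=s/2+o(1)$, and $u'(s)\to1/2$ in smaller sectors.

For all large $j$, therefore, $u$ is analytic with $\operatorname{Re}u'>0$ on $|\arg s|<\pi/j$. Integrating vertically shows that $\operatorname{Im}u>0$ in the upper half of this sector. Thus $B(y)=u(y^{1/j})$ is analytic off $(-\infty,0]$, is positive on $(0,\infty)$, and maps the upper half-plane into itself. Such a function is a Bernstein function \cite[Theorem 6.2]{ssv}. With $\alpha=1$ and $B_\pm=B$, formula \eqref{eq:bern} is the standard normal law.

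Finally, take $B_+(y)=\sum_ib_i\bigl(1-\exp(-y/t_i^{\alpha j})\bigr)$ with $b_i,t_i>0$, and similarly $B_-$. As $\alpha\to0$ and $\alpha j\to\infty$, the right side of \eqref{eq:bern} tends to $\frac12\exp(-\sum_{t_i<t}b_i)$ for $t\notin\{t_i\}$. These step functions approximate the two tails of any law with median $0$. Shifts give all other laws.\qed

\end{document}
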